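\documentclass[12pt]{amsart}

\usepackage{amsmath, amsthm, amsfonts, amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ze}{\mathbb{Z}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\one}{\mathbf{1}}


\title[Environment Seen by the Particle in Strong Disorder]{Polynomial Singularity of the Environment Seen by the Particle for Directed Polymers in Strong Disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study directed polymers on $\ze^d$, $d\geq 1$, in an i.i.d. gaussian or bounded environment. Moreno proved that, in the $L^2$ region, the law $Q_N$ of the environment seen from the endpoint converges to a law equivalent to the product measure $Q$. We prove that in the whole strong disorder region, and in every dimension, $Q_N$ is polynomially singular. A window of size $R$ around the particle distinguishes $Q_N$ from $Q$ with error $R^{-c}$, uniformly in $N\geq R$, and the relative entropy of $Q_N$ is of exact order $\log N$.

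Along a set of lengths of density one, the entropy is at least $(\frac{d}{6d+4}-o(1))\log N$ at every temperature of this region, both at the endpoint and in the second half of the polymer. The main step is a non-intersection inequality, valid at all temperatures. It compares polymers in a common environment with independent samples of the averaged polymer measure.
\end{abstract}

\maketitle

\section{Introduction}

Let $d\geq 1$ and let $\{\eta(t,x):\, t\in\ze,\, x\in\ze^d\}$ be i.i.d. random variables with joint law $Q$. Throughout the paper, they are either standard gaussian, or bounded and non-constant. In the second case we normalize them to be centered and to take values in $[-1,1]$.

Fix $\beta>0$. For $M\leq N$, let $P^x$ be the law of the simple random walk $(\omega_t)_{M\leq t\leq N}$ with $\omega_M=x$. The polymer measure is defined by
\[
\frac{d\mu^x_{M,N}}{dP^x}=\frac{1}{Z^x_{M,N}}\exp\Big\{\beta\sum_{t=M+1}^N\eta(t,\omega_t)\Big\},
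\]
where the partition function $Z^x_{M,N}$ is the normalizing constant. We omit $M$ and $x$ when they are zero. Set
\[
\lambda=\lambda(\beta)=\log Q(e^{\beta\eta(0,0)}),\qquad W^x_{M,N}=Z^x_{M,N}\,e^{-(N-M)\lambda}.
\]
By superadditivity, the free energy
\[
p=p(\beta)=\lim_{N\to\infty}\frac1N Q\log Z_N=\sup_{N\geq 1}\frac1N Q\log Z_N
\]
exists, and $p\leq\lambda$.

One speaks of weak disorder if the martingale $W_N$ has a positive limit, and of strong disorder if it tends to zero. It is now known that strong disorder is equivalent to
\begin{equation}\label{SD}
p(\beta)<\lambda(\beta).
\end{equation}
Both hold for all $\beta>0$ when $d=1,2$ \cite{CV, L}, and exactly for $\beta$ above a critical value $\beta_c$ when $d\geq3$ \cite{CY, JL1, JL2}. Our proofs use only (\ref{SD}).

The environment seen by the particle is the field $\eta(N+\cdot,\omega_N+\cdot)$, where $\eta$ has law $Q$ and $\omega$ is sampled from $\mu_N$. Call its law $Q_N$. By translation invariance,
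\begin{equation}\label{density}
q_N:=\frac{dQ_N}{dQ}=\sum_x\mu^x_{-N,0}(\omega_0=0).
\end{equation}
This point of view was introduced for polymers by Moreno \cite{M}. He proved that $q_N$ converges in $L^1(Q)$ to a positive limit when $W_N$ is bounded in $L^2$. His tools were a lower tail concentration inequality and a local limit theorem. The latter has since been extended to the whole weak disorder region \cite{JL3}.

In this article we consider strong disorder. There, each polymer is localized: its endpoint law has macroscopic atoms \cite{CH, CSY, V}, and at most times they carry almost all the mass \cite{BC}. This alone says little about (\ref{density}), which is the mass received by the origin when one polymer is started from every site. If different starting points had different favourite endpoints, $q_N$ could stay of order one. The question is thus whether polymers with different starting points merge, and how fast.

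At zero temperature, the analogous question is the highways and byways problem of Hammersley and Welsh. For planar first-passage percolation, highways have zero density \cite{AHH}, with a polynomial rate \cite{DEP1}. For solvable planar models, there are sharp bounds on the number of disjoint geodesics \cite{BHS, H}. These works use planarity, and the results of \cite{A} in higher dimension assume unverified hypotheses. We know of no published unconditional polynomial bound of this kind, for polymers or geodesics, when the transverse dimension is $d\geq2$.

Write $\Lambda_R=[-R,R]^d\cap\ze^d$, and $H(\cdot|\cdot)$ for relative entropy. Our principal result is the following.

\begin{theorem}\label{main}
Let $d\geq1$ and assume (\ref{SD}). There is $c>0$ such that, for every large $R$, some event $A_R$ depending only on $\{\eta(t,x):-R<t\leq0,\ x\in\Lambda_{2R}\}$ satisfies
\begin{equation}\label{test}
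Q(A_R)\leq R^{-c}\qquad\text{and}\qquad \inf_{N\geq R}Q_N(A_R)\geq 1-R^{-c}.
\end{equation}
Consequently, for all large $N$,
\begin{gather}
(2N+1)^{-d/2}\leq Q(\sqrt{q_N})\leq 2N^{-c/2},\label{hellinger}\\
c\log N-2\leq H(Q_N|Q)\leq d\log(2N+1),\label{entropy}
\end{gather}
and every weak limit point of $(Q_N)$ is singular with respect to $Q$.
\end{theorem}

In weak disorder, on the contrary, $Q(\sqrt{q_N})$ stays bounded away from zero. Indeed, $(W_N)$ is then uniformly integrable \cite{CY}. For a large constant $K$, the variables
\[
\sum_x W^x_{-N,0}\,\mu^x_{-N,0}(\omega_0=0)\,\one\{W^x_{-N,0}\leq K\}\ \leq\ Kq_N
\]
have mean at least $1/2$. They are uniformly integrable, as one sees by dropping the indicator and reversing time. So there is no intermediate regime: at every $\beta$, the affinity $Q(\sqrt{q_N})$ is either bounded below or polynomially small.

The constant $c$ that we obtain in Theorem \ref{main} depends on $\beta$. If we discard a set of lengths of density zero, we get an exponent that depends on the dimension only, namely
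\[
\kappa=\frac{d}{6d+4}.
\]
We can then also treat intermediate times. As in \cite{M}, let $Q_{N,M}$ be the law of $\eta(N+\cdot,\omega_N+\cdot)$ when $\omega$ is sampled from $\mu_{N+M}$, so that $Q_{N,0}=Q_N$.

\begin{theorem}\label{bulk}
Let $d\geq1$ and assume (\ref{SD}). There is a set $\mathcal T\subset\mathbb N$ of density one such that
\[
(\kappa-o(1))\log N\leq H(Q_{N,M}|Q)\leq d\log(2N+1)
\]
as $N\to\infty$, uniformly over $0\leq M\leq N$ with $N+M\in\mathcal T$.
\end{theorem}

In particular, the coefficient of $\log N$ along $\mathcal T$ does not tend to zero as $\beta$ decreases to $\beta_c$.

Both theorems come from a bound on the density of favourite sites, taken over all starting points together. Define
\[
F_{N,M}(\varepsilon)=\Big\{\max_x\mu^x_{-N,M}(\omega_0=0)\geq\varepsilon\Big\}.
\]

\begin{theorem}\label{favourite}
Let $d\geq1$ and $\beta>0$. There is $C$ such that, for all $N\geq2$, $0\leq M\leq N$ and $0<\varepsilon\leq1$,
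\[
Q\big(F_{N,M}(\varepsilon)\big)\leq C\,\varepsilon^{-2}N^{-\kappa}(\log N)^2 .
\]
\end{theorem}

We do not expect $\kappa$ to be sharp. Scaling heuristics suggest $H(Q_N|Q)\sim d\xi\log N$ in strong disorder, where $\xi$ is the wandering exponent. We also make no claim about the convergence of $Q_N$ in this region.

The main technical step says that many polymers cannot avoid each other. For $k$ paths $\omega^1,\dots,\omega^k$, let
\[
\Dis=\{\omega^i_t\neq\omega^j_t\ \text{ for all } i\neq j\text{ and }0\leq t\leq N\}.
\]

\begin{proposition}\label{nonint}
Let $d\geq1$, $\beta>0$ and $k=\lceil|\Lambda_{3N}|\,N^{-\kappa}(\log N)^2\rceil$. There is $c>0$ such that, for large $N$ and $0\leq M\leq N$, with $Q$-probability at least $1-e^{-c(\log N)^2}$,
\[
\max_{x_1,\dots,x_k\in\Lambda_{2N}}\ \mu^{x_1}_{N+M}\otimes\dots\otimes\mu^{x_k}_{N+M}(\Dis)\leq e^{-k\sqrt N}.
\]
\end{proposition}

Planarity is replaced by a comparison with the averaged polymer measures $\bar P^x=Q\mu^x_N$:
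\begin{equation}\label{comparison}
Q\log\big[\mu^{x_1}_N\otimes\dots\otimes\mu^{x_k}_N(\Dis)\big]\leq\log\big[\bar P^{x_1}\otimes\dots\otimes\bar P^{x_k}(\Dis)\big].
\end{equation}
On the right, the paths are independent. We show that their positions are hard to predict from their past, and then a birthday argument forces them to collide.

Several ingredients have precedents. The proof of (\ref{comparison}) is a positive temperature form of the splitting argument for the van den Berg--Kesten inequality \cite{BK}. That confinement produces fluctuations goes back to \cite{WA, NP}, and this was combined with translations of the path in \cite{DEP2}. Unpredictable paths were introduced, for another purpose, in \cite{BPP}. The localization step in Theorem \ref{bulk} follows the free energy comparison of \cite{V, BC}.

We now fix some conventions. The constants $c,C>0$ depend only on $d$, $\beta$ and the law of $\eta$, and may change from line to line. If $F$ is a convex function of finitely many $\eta(t,x)$, and is $a$-Lipschitz for the euclidean norm, then
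\begin{equation}\label{conc}
Q(|F-QF|\geq u)\leq C\exp\{-cu^2/a^2\},\qquad u>0 .
\end{equation}
This is gaussian concentration in one case and Talagrand's inequality \cite{T} in the other. It applies with $a=\beta\sqrt m$ to the logarithm of any positive combination of terms $\exp\{\beta\sum_{v\in A}\eta(v)\}$ with $|A|=m$.

In Section 2 we deduce the three theorems from Proposition \ref{nonint}, which is proved in Section 3.

\section{Proof of Theorems 1, 2 and 3}

We begin with Theorem \ref{favourite}, which is used for the other two.

\begin{proof}[Proof of Theorem \ref{favourite}]
We may assume that $N$ is large. Work on the event of Proposition \ref{nonint}. There,
\begin{equation}\label{lessthanone}
\sum_{x_1,\dots,x_k\in\Lambda_{2N}}\mu^{x_1}_{N+M}\otimes\dots\otimes\mu^{x_k}_{N+M}(\Dis)<1 .
\end{equation}
Let $Y$ be the set of $y\in\Lambda_N$ such that $\mu^x_{N+M}(\omega_N=y)\geq\varepsilon$ for some $x$. For each $y\in Y$ choose such a point $x(y)$, which necessarily lies in $\Lambda_{2N}$. Put
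\[
X=\{x(y):y\in Y\},\qquad \mathfrak m=\sum_{x\in X}\mu^x_{N+M}.
\]
The total mass of $\mathfrak m$ is at most $|Y|$. Hence $Y'=\{y\in Y:\mathfrak m(\omega_N=y)\leq2\}$ has at least $|Y|/2$ elements.

The measures $\mu^x_{N+M}$ are Markov chains with the same transition probabilities. From $(t,z)$, with $t\leq N$, this chain reaches $(N,y)$ with probability
\[
h_y(t,z)=\mu^z_{t,N+M}(\omega_N=y).
\]
Call a path $\gamma$ good if $\gamma_N=y\in Y'$ and $h_y(t,\gamma_t)>\varepsilon/2$ for all $0\leq t\leq N$. Stopping the chain when $h_y$ first drops to $\varepsilon/2$ or below, we find for $y\in Y'$ that
\[
\mu^{x(y)}_{N+M}(\omega_N=y,\ \omega\text{ is not good})\leq\varepsilon/2 .
\]
Therefore $\mathfrak m(\text{good})\geq\varepsilon|Y'|/2\geq\varepsilon|Y|/4$.

Now fix a good path $\gamma$ with $\gamma_N=y$. Stopping the chain when it first meets $\gamma$, we get
\[
2\geq\mathfrak m(\omega_N=y)\geq\frac\varepsilon2\,\mathfrak m(\omega_t=\gamma_t\text{ for some }0\leq t\leq N).
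\]
So each good path is met by a mass of at most $4/\varepsilon$.

Suppose that $|Y|\geq16k/\varepsilon^2$. Then $\mathfrak m(\text{good})\geq4k/\varepsilon$. Choosing good paths one after the other, each avoiding the previous ones, we obtain
\[
\mathfrak m^{\otimes k}(\Dis)\geq\prod_{i=0}^{k-1}\frac{4(k-i)}{\varepsilon}\geq1,
\]
which contradicts (\ref{lessthanone}). Thus $|Y|<16k/\varepsilon^2$. By translation invariance,
\[
Q\big(F_{N,M}(\varepsilon)\big)=\frac{Q|Y|}{|\Lambda_N|}\leq\frac{16k}{\varepsilon^2|\Lambda_N|}+e^{-c(\log N)^2},
\]
and the theorem follows.
\end{proof}

For the rest of this section we assume (\ref{SD}) and write $g=(\lambda-p)/2>0$.

\begin{proof}[Proof of Theorem \ref{main}]
The idea is the following alternative. Either the endpoint is a favourite site, which is rare by Theorem \ref{favourite}. Or the polymer was spread out shortly before time $N$, and then it has selected an unusually favourable environment for its last steps.

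Let $a=\kappa/8$ and $m=\lfloor b\log R\rfloor$, where $b>0$ will be chosen small. Define
\[
A_R=F_{R,0}(R^{-2a})\ \cup\ \Big\{\max_{v\in\Lambda_m}W^v_{-m,0}>e^{-gm}\Big\}.
\]
This event depends only on the stated window. Since $Q\log W_m\leq-2gm$, Theorem \ref{favourite} and (\ref{conc}) give
\[
Q(A_R)\leq CR^{-\kappa/2}(\log R)^2+C(2m+1)^de^{-cm}.
\]
For any fixed $b>0$, this is at most a negative power of $R$.

Let $N\geq R$, and write
\[
\alpha(v)=\mu_{N-m}(\omega_{N-m}=v),\qquad w_v=W^v_{N-m,N},\qquad D=\sum_v\alpha(v)w_v .
\]
Then $\mu_N(\omega_{N-m}=v)=\alpha(v)w_v/D$. The field $w$ is independent of $\alpha$, and $w_v,w_{v'}$ are independent when $v-v'\notin\Lambda_{2m}$. We have $Qw_v=1$. By Jensen's inequality, $Q(w_v^2)$ and $Q(w_v^{-1})$ are at most $e^{C_0m}$, with $C_0$ independent of $b$. We take $b=a/(4C_0)$, so that $e^{C_0m}\leq R^{a/4}$.

Suppose that the environment seen from the endpoint $y$ is not in $A_R$. Then $w_{\omega_{N-m}}\leq e^{-gm}$. Moreover $\mu_N(\omega_N=y)<R^{-2a}$, since this probability is a convex combination of the numbers $\mu^z_{N-R,N}(\omega_N=y)$.

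Let $B=\{v:\alpha(v)\leq R^{-a}\}$. If $\omega_{N-m}\notin B$, then $y$ lies in a set of at most $R^a(2m+1)^d$ sites, determined by $\alpha$. Distinguishing this case from the case $\omega_{N-m}\in B$, we get
\begin{equation}\label{split}
Q_N(A_R^c)\leq(2m+1)^dR^{-a}+Q\Big[\min\Big\{1,\frac{\alpha(B)e^{-gm}}{D}\Big\}\Big].
\end{equation}
We estimate the last term conditionally on $\alpha$.

If $\alpha(B)\leq R^{-a/2}$, we use $1/D\leq\sum_v\alpha(v)/w_v$. The conditional expectation is then at most $R^{-a/4}$.

If $\alpha(B)>R^{-a/2}$, we use $D\geq\sum_{v\in B}\alpha(v)w_v$. This sum has mean $\alpha(B)$ and variance at most $\alpha(B)(4m+1)^dR^{-3a/4}$. By Chebyshev's inequality, $D\geq\alpha(B)/2$ outside an event of probability at most $4(4m+1)^dR^{-a/4}$.

In both cases, the conditional expectation is at most
\[
4(4m+1)^dR^{-a/4}+2e^{-gm}.
\]
With (\ref{split}), this proves (\ref{test}).

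We turn to the consequences. The sum (\ref{density}) has at most $(2N+1)^d$ non-zero terms, so $q_N\leq(2N+1)^d$. This gives the lower bound in (\ref{hellinger}) and the upper bound in (\ref{entropy}). The two other bounds follow from the Cauchy--Schwarz and Jensen inequalities:
\[
Q(\sqrt{q_N})\leq Q(A_N)^{1/2}+Q_N(A_N^c)^{1/2},\qquad H(Q_N|Q)\geq-2\log Q(\sqrt{q_N}).
\]

Finally, changing $\eta$ into $\eta'$ on a finite set $\Delta$ multiplies $q_N$ by at most $\exp\{2\beta\sum_{v\in\Delta}|\eta(v)-\eta'(v)|\}$. So the marginal of $Q_N$ on $\Delta$ has a density bounded by $C_\Delta\exp\{2\beta\sum_{v\in\Delta}|\eta(v)|\}$, which is integrable and does not depend on $N$. Weak convergence along a subsequence therefore implies convergence on all events depending on $\Delta$. Any limit point gives mass at least $1-R^{-c}$ to $A_R$ for all large $R$, and hence is singular with respect to $Q$.
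\end{proof}

\begin{proof}[Proof of Theorem \ref{bulk}]
The density of $Q_{N,M}$ is $\sum_x\mu^x_{-N,M}(\omega_0=0)$. It is at most $(2N+1)^d$, which gives the upper bound.

For the lower bound, let $T\geq3$ and $\varepsilon_T=1/\log T$. For $0\leq N\leq T$, put
\[
\pi(v)=\mu_T(\omega_N=v),\qquad \theta_{N,T}=\sum_v\pi(v)\one\{\pi(v)<\varepsilon_T\},
\]
and let $u_T=\max_{N\leq T}Q\theta_{N,T}$. We claim that $u_T\to0$ in Ces\`aro mean.

Fix a large even integer $m$. Insert $m$ new independent time slices $\eta'$ between times $N$ and $N+1$, and keep only the paths that are at the same site before and after these slices. This gives
\begin{equation}\label{insert}
Q\log Z_{T+m}-Q\log Z_T\geq Q\log\sum_v\pi(v)z_v,
\end{equation}
where the variables $z_v=P^v[\exp\{\beta\sum_{t=1}^m\eta'(t,\omega_t)\};\,\omega_m=v]$ are identically distributed and independent of $\pi$. We have
\begin{equation}\label{pinned}
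\log Qz_0\geq m\lambda-C\log m,\qquad mp-o(m)\leq Q\log z_0\leq mp .
\end{equation}
Only the lower bound on $Q\log z_0$ needs a comment. Let $Z_j(y)$ be the part of $Z_j$ coming from paths that end at $y$, with $j=m/2$. By (\ref{conc}) and a union bound, some deterministic $y$ satisfies $Q\log Z_j(y)\geq Q\log Z_j-C\sqrt{j\log j}$. By symmetry, $Q\log z_0\geq2Q\log Z_j(y)$.

We now condition on $\pi$. Jensen's inequality gives
\begin{equation}\label{jensen}
\log\sum_v\pi(v)z_v\geq\sum_v\pi(v)\log z_v .
\end{equation}
The right side has mean $Q\log z_0$, and its $L^2$ norm is bounded in terms of $m$.

If $\theta_{N,T}\geq1/m$, we apply Chebyshev's inequality, as in the previous proof, to the sum over the sites with $\pi(v)<\varepsilon_T$. It shows that $\sum_v\pi(v)z_v\geq Qz_0/(2m)$ outside an event of probability at most $C_m\varepsilon_T$. On that event we use (\ref{jensen}). So the conditional mean of $\log\sum_v\pi(v)z_v$ is at least
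\[
\log\frac{Qz_0}{2m}-C_m\sqrt{\varepsilon_T}\geq Q\log z_0+gm,
\]
by (\ref{pinned}), if $m$ is large and $T\geq T_0(m)$.

Since $Q(\theta_{N,T}\geq1/m)\geq Q\theta_{N,T}-1/m$, it follows from (\ref{insert}) that
\[
Q\log Z_{T+m}-Q\log Z_T\geq Q\log z_0+gm\,(u_T-1/m).
\]
The Ces\`aro means in $T$ of the left side converge to $mp$. By (\ref{pinned}), the claim follows on letting $m\to\infty$.

Hence $u_T\to0$ along a set $\mathcal T$ of density one. Let $T=N+M\in\mathcal T$ with $M\leq N$, and let $F=F_{N,M}(\varepsilon_T)$. Then $Q_{N,M}(F)\geq1-u_T$, while $Q(F)\leq CN^{-\kappa}(\log N)^4$ by Theorem \ref{favourite}. We conclude with the entropy inequality
\begin{equation}\label{entineq}
\nu(A)\log\frac1{\nu'(A)}\leq H(\nu|\nu')+\log2,
\end{equation}
which holds for any probability measures $\nu,\nu'$ and any event $A$.
\end{proof}

\section{Non-intersection inequalities}

In this section $\beta>0$ is arbitrary and $N$ is large. For distinct points $x_1,\dots,x_k$, let
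\[
Z^{\Dis}=P^{x_1}\otimes\dots\otimes P^{x_k}\Big[\exp\Big\{\beta\sum_{i=1}^k\sum_{t=1}^N\eta(t,\omega^i_t)\Big\};\,\Dis\Big].
\]
This is positive, since the paths may move in parallel. We first prove the comparison announced in the introduction.

\begin{lemma}\label{lemcomp}
Inequality (\ref{comparison}) holds for every $k$ and all distinct $x_1,\dots,x_k$.
\end{lemma}

\begin{proof}
Let $\widetilde Z^{\Dis}$ be defined like $Z^{\Dis}$, except that the $i$-th path collects its weights from its own independent copy $\eta^i$ of the environment. We still write $Q$ for the joint law of these copies.

We pass from $Z^{\Dis}$ to $\widetilde Z^{\Dis}$ by treating the finitely many relevant space-time sites one at a time. On $\Dis$, at most one path visits a given site. So, as a function of the weights at this site, the partition function changes from
\[
A+\Big(\sum_iB_i\Big)\zeta\qquad\text{to}\qquad A+\sum_iB_i\zeta_i .
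\]
Here $\zeta,\zeta_1,\dots,\zeta_k$ are i.i.d. copies of $e^{\beta\eta(0,0)}$, independent of the non-negative variables $A,B_1,\dots,B_k$. If $B=\sum_iB_i>0$, concavity gives
\[
\log\Big(A+\sum_iB_i\zeta_i\Big)\geq\sum_i\frac{B_i}{B}\log(A+B\zeta_i).
\]
Thus no step decreases the expected logarithm, and $Q\log Z^{\Dis}\leq Q\log\widetilde Z^{\Dis}$.

Subtract $kQ\log Z_N$ from both sides. The left side becomes that of (\ref{comparison}). The right side becomes the expected logarithm of the probability of $\Dis$ for $k$ polymers in independent environments. By Jensen's inequality, this is at most the right side of (\ref{comparison}).
\end{proof}

From now on $k$ is as in Proposition \ref{nonint}, and
\begin{equation}\label{param}
V=|\Lambda_{3N}|,\qquad\rho=\frac kV,\qquad n=\Big\lceil\frac{256}{\rho}\Big\rceil,\qquad\delta=\frac{n^{-1-1/d}}{\log N}.
\end{equation}
For large $N$ we have $N^{-\kappa}(\log N)^2\leq\rho\leq1$, $\ n^{1+2/d}\leq N^{3/10}$ and $\delta\geq N^{-1/5}$.

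We need a rough rate of convergence for the free energy (see \cite{AZ} for finer results):
\begin{equation}\label{rate}
Q\log Z_N\geq Np-C\sqrt{N\log N}.
\end{equation}
To prove it, let $0<\theta\leq1$. Decomposing the paths at multiples of $N$, as in \cite{CV}, gives $Q(Z_{jN}^\theta)\leq\big((2N+1)^dQ(Z_N^\theta)\big)^j$. Use Jensen's inequality on the left and (\ref{conc}) on the right, and let $j\to\infty$. This gives
\[
\theta Np\leq d\log(2N+1)+\theta\,Q\log Z_N+C\theta^2N,
\]
and we take $\theta=\sqrt{\log N/N}$.

The next lemma says that the polymer is very unlikely to spend half of its time in a prescribed thin set.

\begin{lemma}\label{lemconf}
There is $c_1>0$ such that, for large $N$, every $x$, and all deterministic sets $S_1,\dots,S_N\subset\ze^d$ with $|S_t|\leq n$,
\[
\bar P^x\big(\#\{1\leq t\leq N:\omega_t\in S_t\}\geq N/2\big)\leq e^{-c_1\delta^2N}.
\]
\end{lemma}

\begin{proof}
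We may take $x=0$. Let $\Gamma$ be the set of paths in the statement, assumed non-empty, and let $Z_N(\Gamma)=Z_N\mu_N(\Gamma)$. It is enough to prove that
\begin{equation}\label{deficit}
Q\log Z_N(\Gamma)\leq Np-c\delta N .
\end{equation}
Indeed, (\ref{deficit}), (\ref{rate}) and (\ref{conc}) show that $\mu_N(\Gamma)\leq e^{-c\delta N}$ outside an event of probability $Ce^{-c\delta^2N}$.

To prove (\ref{deficit}), we allow pieces of the paths of $\Gamma$ to be translated. We show that this gains more free energy than it costs to reconnect the pieces. Let $K_1$ and then $K_2$ be large constants, and set
\begin{gather*}
r=\lceil(K_1n)^{1/d}\rceil,\qquad \mathcal D=\{0,2,\dots,2(r-1)\}^d,\\
s=2dr,\qquad L=\lceil K_2s^2n\log N\rceil .
\end{gather*}
For large $N$ we have $L\leq\sqrt N$. Split $\{1,\dots,N\}$ into $B=\lceil N/L\rceil\leq2N/L$ consecutive intervals $I_1,\dots,I_B$ of length at most $L$. Given non-empty sets $\mathcal D_1,\dots,\mathcal D_B\subset\mathcal D$, define
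\[
U=\sum_{z_1\in\mathcal D_1,\dots,z_B\in\mathcal D_B}P\Big[\exp\Big\{\beta\sum_{b=1}^B\sum_{t\in I_b}\eta(t,\omega_t+z_b)\Big\};\,\Gamma\Big].
\]
If all the $\mathcal D_b$ are $\{0\}$, then $U=Z_N(\Gamma)$.

\smallskip
\noindent\emph{The cost.} To $(z_1,\dots,z_B,\omega)$ we associate a path of length $N+Bs$. Before the interval $I_b$ we insert $s$ steps with total displacement $z_b-z_{b-1}$, where $z_0=0$, along a route that depends only on this displacement. This is possible because $s$ is even and $|z_b-z_{b-1}|_1$ is even and at most $s$. The map is injective, since the inserted steps determine the $z_b$ and the other steps determine $\omega$.

The weights in the inserted time slices are centered and independent of the others. Jensen's inequality therefore gives
\[
Q\log U-Bs\log(2d)\leq Q\log Z_{N+Bs}\leq(N+Bs)p .
\]
Hence, for every choice of the sets $\mathcal D_b$,
\begin{equation}\label{cost}
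Q\log U\leq Np+C_1\,sN/L,
\end{equation}
where $C_1$ does not depend on $K_1,K_2$.

\smallskip
\noindent\emph{The gain.} Suppose that at most $N/(4L)$ of the sets $\mathcal D_b$ differ from $\{0\}$. We show that one of the others can be enlarged so that $Q\log U$ increases by at least $c_2\sqrt{K_2}\,s$, where $c_2>0$ does not depend on $K_2$.

The terms of $U$ define a random probability measure on the tuples $(z_1,\dots,z_B,\omega)$. Let $\varphi(t,x)$ be the $Q$-average of the probability it gives to $\{\omega_t=x\}$. By the definition of $\Gamma$, we have $\sum_t\sum_{x\in S_t}\varphi(t,x)\geq N/2$. The intervals with $\mathcal D_b\neq\{0\}$ contribute at most $N/4$. So there is $b$ with $\mathcal D_b=\{0\}$ and
\begin{equation}\label{mass}
\sum_{t\in I_b}\sum_{x\in S_t}\varphi(t,x)\geq\frac N{4B}\geq\frac L8 .
\end{equation}

For $t\in I_b$, let $\psi(t,x)=Q[\eta(t,x)\log U]$. Then
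\begin{equation}\label{chaos}
c\,\varphi(t,x)\leq\psi(t,x)\leq C\varphi(t,x).
\end{equation}
To see this, view $\log U$ as a function $F$ of the variable $\eta=\eta(t,x)$. Then $F'/\beta$ is the probability of $\{\omega_t=x\}$. In the gaussian case, integration by parts gives $\psi=\beta\varphi$. In the bounded case, write $\psi=\frac12Q[(\eta-\eta')(F(\eta)-F(\eta'))]$ with an independent copy $\eta'$, and note that $F'$ varies by a factor at most $e^{2\beta}$ on $[-1,1]$.

For $z\in\mathcal D$, let $U^z$ be obtained from $U$ by replacing $\mathcal D_b=\{0\}$ with $\{z\}$. This amounts to translating the environment by $z$ at the times of $I_b$. So $U^z$ has the same law as $U$, and $Q[\eta(t,x)\log U^z]=\psi(t,x-z)$ for $t\in I_b$. Put
\[
Y=\sum_{t\in I_b}\sum_{x\in S_t}\eta(t,x),\qquad\Delta_z=\log U-\log U^z .
\]
From (\ref{mass}), (\ref{chaos}) and $\sum_x\varphi(t,x)=1$, we get
\[
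\frac1{|\mathcal D|}\sum_{z\in\mathcal D}Q[Y\Delta_z]\geq\frac{cL}8-\frac{CnL}{r^d}\geq\frac{cL}{16},
\]
if $K_1$ is large. Fix $z$ with $Q[Y\Delta_z]\geq cL/16$. Necessarily $z\neq0$.

By (\ref{conc}), $Q(\Delta_z^2)\leq CN$, and $Y$ has gaussian tails at scale $\sqrt{nL}\leq\sqrt N$. So, by the Cauchy--Schwarz inequality, the event $\{|Y|>C\sqrt{nL\log N}\}$ contributes at most $1$ to $Q|Y\Delta_z|$, for a suitable $C$. It follows that
\[
Q|\Delta_z|\geq c\sqrt{\frac{L}{n\log N}}\geq c\sqrt{K_2}\,s .
\]
We now replace $\mathcal D_b$ by $\{0,z\}$. This turns $U$ into $U+U^z$, and
\[
Q\log(U+U^z)\geq Q\max\{\log U,\log U^z\}=Q\log U+\tfrac12Q|\Delta_z| .
\]
This is the announced gain.

\smallskip
Starting from $U=Z_N(\Gamma)$, we can repeat this step at least $N/(4L)$ times. Applying (\ref{cost}) to the final $U$, we find
\[
Q\log Z_N(\Gamma)\leq Np-\Big(\frac{c_2\sqrt{K_2}}4-C_1\Big)\frac{sN}L .
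\]
Choose $K_2$ so that the bracket is at least $1$. Since $s/L\geq c\delta$, this proves (\ref{deficit}).
\end{proof}

We also need a birthday inequality for non-identical distributions.

\begin{lemma}\label{lembirth}
Let $X_1,\dots,X_k$ be independent, with laws $\pi_1,\dots,\pi_k$ on a set of $V$ points. Put
\[
p_{i,v}=\pi_i(v)\one\{\pi_i(v)\leq1/n\},\qquad u=\frac1k\sum_{i,v}p_{i,v}.
\]
Then $X_1,\dots,X_k$ are distinct with probability at most $\exp\{-k(\rho u^2/4-2/n)\}$.
\end{lemma}

\begin{proof}
Let $N_v$ be the number of indices $i$ with $X_i=v$ and $\pi_i(v)\leq1/n$. Its mean is $a_v=\sum_ip_{i,v}$. For independent balls with arbitrary laws, the indicators $\one\{X_i=v\}$ are negatively associated \cite{DR}. In particular, the probability that all $N_v$ are at most $1$ is bounded by the product over $v$ of the probabilities of $\{N_v\leq1\}$.

The factor corresponding to $v$ is
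\[
\prod_i(1-p_{i,v})\Big(1+\sum_i\frac{p_{i,v}}{1-p_{i,v}}\Big)\leq e^{-a_v}\Big(1+a_v+\frac{2a_v}n\Big)\leq e^{-f(a_v)+2a_v/n},
\]
where $f(a)=a-\log(1+a)$. This function is convex, and $f(a)\geq a^2/4$ on $[0,1]$. Since $\sum_va_v=ku\leq k$, we have $\sum_vf(a_v)\geq Vf(\rho u)\geq k\rho u^2/4$, and the lemma follows.
\end{proof}

We can now estimate the right side of (\ref{comparison}).

\begin{lemma}\label{lemaver}
For large $N$ and all distinct $x_1,\dots,x_k\in\Lambda_{2N}$,
\[
\mathcal H:=-\log\big[\bar P^{x_1}\otimes\dots\otimes\bar P^{x_k}(\Dis)\big]\geq c\,k\sqrt N(\log N)^3 .
\]
\end{lemma}

\begin{proof}
With $c_1$ from Lemma \ref{lemconf}, let
\[
h=\frac{c_1\delta^2N}2,\qquad\ell=\Big\lceil\frac{dN\log N}{h}\Big\rceil,\qquad J=\lfloor N/\ell\rfloor .
\]
For large $N$ we have $\ell\leq\sqrt N$, $\ J\ell\geq3N/4$ and $h\geq J$. Since $\kappa(3+2/d)=1/2$, the definitions (\ref{param}) give
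\[
\rho J\geq c\,\frac{\rho^{3+2/d}N}{(\log N)^3}\geq c\sqrt N(\log N)^3 .
\]
It is therefore enough to prove $\mathcal H\geq k\rho J/128$. In doing so we may assume $\mathcal H\leq kh/16$.

Let $\nu$ be the product of the $\bar P^{x_i}$ conditioned on $\Dis$, and let $\nu_1,\dots,\nu_k$ be its marginals. Then
\begin{equation}\label{decomp}
\mathcal H=H\Big(\nu\,\Big|\bigotimes_i\bar P^{x_i}\Big)=H\Big(\nu\,\Big|\bigotimes_i\nu_i\Big)+\sum_iH(\nu_i|\bar P^{x_i}).
\end{equation}
We use the last sum to show that the $\nu_i$ are unpredictable, and then deduce that the first term is large.

\smallskip
\noindent\emph{Unpredictability.} Choose a time $t_j$ in each block $\{(j-1)\ell+1,\dots,j\ell\}$, for $1\leq j\leq J$. For $t$ in the $j$-th block, define
\[
S^i_t(\omega)=\big\{v:\ \nu_i(\omega_t=v\,|\,\omega_{t_1},\dots,\omega_{t_{j-1}})>1/n\big\}.
\]
We take this set to be empty if the conditioning has probability zero, or if $t>J\ell$. It has at most $n$ elements. Let $G_i(\omega)=\#\{t:\omega_t\in S^i_t(\omega)\}$.

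The sets $S^i_t(\omega)$ are determined by $(\omega_{t_1},\dots,\omega_{t_J})$. This vector takes at most $(4\ell+1)^{dJ}\leq e^h$ values. By Lemma \ref{lemconf} and a union bound,
\[
\bar P^{x_i}(G_i\geq N/2)\leq e^he^{-2h}=e^{-h}.
\]
With (\ref{entineq}) and (\ref{decomp}), this gives
\[
\frac1k\sum_i\nu_i(G_i\geq N/2)\leq\frac{\mathcal H+k\log2}{kh}\leq\frac18 .
\]
Hence $\frac1k\sum_i\nu_i[G_i]\leq9N/16$, whatever the choice of the times $t_j$.

Now consider
\[
\bar u=\frac1{kJ}\sum_{i=1}^k\sum_{j=1}^J\nu_i\big(\omega_{t_j}\notin S^i_{t_j}(\omega)\big),
\]
and let the $t_j$ be independent and uniform in their blocks. The sets attached to the $j$-th block depend on $t_1,\dots,t_{j-1}$, but not on $t_j$. So the mean of $1-\bar u$ equals the mean of $\frac1{kJ\ell}\sum_i\nu_i[G_i]$, which is at most $3/4$. We fix times $t_j$ for which $\bar u\geq1/4$.

\smallskip
\noindent\emph{Collisions.} Let $\mathbf X_j=(\omega^1_{t_j},\dots,\omega^k_{t_j})$. Under $\bigotimes_i\nu_i$, the conditional law of $\mathbf X_j$ given $\mathbf X_1,\dots,\mathbf X_{j-1}$ is the product of the measures
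\[
\pi_i^j=\nu_i\big(\omega_{t_j}=\cdot\,\big|\,\omega_{t_1}=\omega^i_{t_1},\dots,\omega_{t_{j-1}}=\omega^i_{t_{j-1}}\big),
\]
which live on $\Lambda_{3N}$. Let $u_j$ be the number $u$ of Lemma \ref{lembirth} for these measures. Then $\frac1J\sum_j\nu[u_j]=\bar u$.

Under $\nu$, the conditional law of $\mathbf X_j$ is carried by the tuples of distinct points. Its relative entropy with respect to $\bigotimes_i\pi^j_i$ is thus at least minus the logarithm of the probability of these tuples. By Lemma \ref{lembirth}, this is at least $k(\rho u_j^2/4-2/n)$.

We project the paths onto $(\mathbf X_1,\dots,\mathbf X_J)$ and use the chain rule for relative entropy. With Jensen's inequality, this gives
\[
\mathcal H\geq H\Big(\nu\,\Big|\bigotimes_i\nu_i\Big)\geq kJ\Big(\frac{\rho\bar u^2}4-\frac2n\Big)\geq kJ\Big(\frac\rho{64}-\frac\rho{128}\Big)=\frac{k\rho J}{128}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{nonint}]
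If two starting points coincide, $\Dis$ has probability zero. For distinct points, Lemmas \ref{lemcomp} and \ref{lemaver} give
\[
Q\log Z^{\Dis}\leq k\,Q\log Z_N-c\,k\sqrt N(\log N)^3 .
\]
Disjoint paths use $kN$ distinct sites, so $\log Z^{\Dis}$ is $\beta\sqrt{kN}$-Lipschitz. By (\ref{conc}), it exceeds its mean by $k\sqrt N\log N$ with probability at most $Ce^{-ck(\log N)^2}$. There are at most $V^k\leq e^{Ck\log N}$ choices of starting points. Hence, with probability at least $1-e^{-c(\log N)^2}$, we have simultaneously
\begin{align*}
\log Z^{\Dis}-Q\log Z^{\Dis}&\leq k\sqrt N\log N&&\text{for all distinct }x_i\in\Lambda_{2N},\\
|\log Z^x_N-Q\log Z_N|&\leq\sqrt N\log N&&\text{for all }x\in\Lambda_{2N},\\
|\log Z^y_{N,N+M}-Q\log Z_M|&\leq\sqrt N\log N&&\text{for all }y\in\Lambda_{3N}.
\end{align*}
The last two lines also follow from (\ref{conc}), using $M\leq N$.

The law of $(\omega_t)_{t\leq N}$ under $\mu^x_{N+M}$ has density $Z^{\omega_N}_{N,N+M}/\mu^x_N[Z^{\omega_N}_{N,N+M}]$ with respect to $\mu^x_N$. On the event above, this density is at most $e^{2\sqrt N\log N}$ for $x\in\Lambda_{2N}$. Therefore
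\begin{align*}
\mu^{x_1}_{N+M}\otimes\dots\otimes\mu^{x_k}_{N+M}(\Dis)&\leq e^{2k\sqrt N\log N}\,\frac{Z^{\Dis}}{\prod_iZ^{x_i}_N}\\
&\leq\exp\Big\{k\sqrt N\big(4\log N-c(\log N)^3\big)\Big\}.
\end{align*}
For large $N$, this is at most $e^{-k\sqrt N}$.
\end{proof}

\end{document}
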